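\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\G}{\mathsf{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\itm}[1]{\smallbreak\noindent{\upshape #1}\ \ }

\title{Sharp Error Bounds for\\ Quasi-Stochastic Approximation in Two Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-stochastic approximation (QSA) solves root finding problems with deterministic exploration in place of noise. For two timescale QSA with a vanishing slow gain $a_t$ and a constant fast gain $\beta$, Lauand and Meyn bounded the bias by $O(\beta)$, and by $O(\beta^2)$ once a filter is added, under an arithmetic condition on the probing frequencies. It is shown here that, for such frequencies and smooth vector fields, the slow variable of the unfiltered algorithm has error $O(a_t+b_t^2)$, whether the gains $a_t\ll b_t$ are constant, mixed or vanishing. This is a special case of a sharp bound that holds for all rationally independent frequencies. Averaging gives squared error $O(b_t^4)$ for both variables, which answers a question of Lauand and Meyn. Finally, a control variate removes the bias entirely while the fast gain stays constant. The analysis replaces Poisson's equation by a resolvent equation, and exploits the time reversal symmetry of the probing signal.
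\end{abstract}

\tableofcontents

\section{Introduction}

The recursion of Robbins and Monro \cite{RM} finds a root of a function that can only be observed in noise. Its descendants, known as stochastic approximation (SA), typically have mean squared error (MSE) no better than $O(1/n)$ after $n$ steps. In reinforcement learning and gradient-free optimization the noise is often injected by the designer, who may use sinusoids instead. The result is quasi-stochastic approximation (QSA) \cite[Ch.~4]{Meyn}, for which squared error close to $O(t^{-4})$ is possible \cite{LMq}.

The subject of this paper is QSA in two timescales,
\begin{equation}
\ddt\Theta_t=a_t\,g(\Theta_t,\Lambda_t,\Phi_t),\qquad
\ddt\Lambda_t=b_t\,h(\Theta_t,\Lambda_t,\Phi_t).
\label{e:qsa}
\end{equation}
The gains satisfy $a_t\ll b_t$, and the \emph{clock} $\Phi_t=\Phi_0+t\omega$ moves on the torus $\Omega=\R^K/\mathbb Z^K$. The clock usually enters through a probing signal
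\begin{equation}
\xi_t=G_0(\cos 2\pi\Phi^1_t,\dots,\cos 2\pi\Phi_t^K).
\label{e:probe}
\end{equation}
The target is a common root $(\theta^*,\lambda^*)$ of the means $\bar g,\bar h$ of $g,h$ over $\Omega$.

Lauand and Meyn \cite{LM} study \eqref{e:qsa} with \emph{mixed gains}: $a_t=(1+t)^{-\rho}$ with $\frac12<\rho<1$, and $b_t\equiv\beta$ small. The frequencies $\omega_i$ are logarithms of rational numbers, a condition imposed so that Poisson's equation can be solved. Their main theorem \cite[Thm.~2.2]{LM} provides a vector $\theta^\beta$ with
\begin{equation}
|\Theta_t-\theta^\beta|=O(a_t),\qquad |\theta^\beta-\theta^*|=O(\beta),\qquad
\limsup_{t\to\infty}|\Lambda_t-\lambda^*|=O(\beta).
\label{e:LM}
\end{equation}
The last two bounds become $O(\beta^2)$ when a low-pass filtered copy of $\Lambda$ drives the slow equation and serves as the estimate of $\lambda^*$ \cite[Thm.~2.3]{LM}. Rates for vanishing $b_t$ are left open in \cite[\S4]{LM}, where it is asked whether an MSE of order $b_t^4$ can be achieved.

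The analysis here is built on the resolvent of the clock, which exists for every $\omega$. It defines two moduli, $\kappa(\eps)$ and $\sigma(\eps)=O(\kappa(\eps))$, which measure how much of the probing passes through a first order filter of bandwidth $\eps$. Both vanish as $\eps\downarrow0$. Both are $O(\eps)$ for smooth vector fields and the frequencies of \cite{LM}.

\head{Contributions}

\itm{(i)} Theorem~\ref{t:main} covers constant, mixed and vanishing gains, and all rationally independent frequencies. Up to a transient,
\[
|\Theta_t-\theta^*|=O\big(\kappa(a_t)+\sigma(b_t)^2\big),\qquad
|\Lambda_t-\lambda^*|=O\big(\kappa(b_t)\big).
\]
In particular, for smooth vector fields the bias $|\theta^\beta-\theta^*|$ in \eqref{e:LM} is $O(\beta^2)$ with no filter.

\itm{(ii)} Theorem~\ref{t:avg} answers the question of \cite{LM} in the affirmative. Averaging gives squared error $O(b_T^4)$ for both variables, and this is $O(T^{-4})$ for suitable gains.

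\itm{(iii)} Theorem~\ref{t:cv} removes both $O(\beta)$ terms from \eqref{e:LM}, at the price of a second evaluation of $h$. With $\beta$ fixed, $(\Theta_t,\Lambda_t)$ converges to $(\theta^*,\lambda^*)$ at rate $\kappa(a_t)$.

\itm{(iv)} Section~\ref{s:ex} shows that each term in (i) is attained for every rationally independent $\omega$, and that the order in (ii) is attained. It also shows that no linear filter placed as in \cite{LM} improves the worst-case bias beyond order $\beta^2$.

\head{Literature Survey}
Convergence of two timescale SA goes back to \cite{Borkar}, and rates to \cite{KT,MP}. With constant step-sizes and Markovian noise, the bias is in general of first order in the fast step-size. This is shown in \cite{Kwon} for linear recursions, and in \cite{LBG,MS} for nonlinear ones. In the present notation the bias bound of \cite{LBG} is $O(b+a^2/b^2)$. The bounds below contain no separate term in $a/b$.

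After \cite{LM}, the closest results concern single timescale QSA. For a constant gain $\alpha$, an invariant graph is constructed in \cite{LMf} and the bias is shown to be $O(\alpha^2)$. For vanishing gain, Polyak--Ruppert averaging \cite{PJ} is shown in \cite{LMq} to give error $O(T^{-2\rho})$ for $\frac12<\rho<1$. The proof of Theorem~\ref{t:avg} follows the pattern of that result. Both papers need smooth solutions to Poisson's equation, and use the fact that these are orthogonal to functions of the probing signal. Identity \eqref{e:sym} below is a resolvent version of this orthogonality. Time reversal also appears in the forward-backward algorithm of \cite{LMq}.

Discounted integrals are a classical device in averaging theory \cite[\S10.6]{Khalil}, and the resolvent is a standard substitute for Poisson's equation in the theory of reversible Markov processes \cite{KV}. Quasi-periodic solutions of strongly damped systems are constructed for arbitrary frequencies in \cite{GV,WL}, in the latter by a contraction argument. The change of variables in Lemma~\ref{l:lin} is standard in singular perturbation theory \cite{KKO}. The control variate in (iii) adapts the stochastic variance reduced gradient method \cite{JZ}, which was applied to a linear two timescale algorithm in \cite{MZZ}.

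\head{Organization}
Section~\ref{s:main} gives the assumptions, the main results and the construction of the steady state. Section~\ref{s:ex} contains the lower bounds, and Section~\ref{s:conc} lists what remains open. The proofs not given in the body are in the Appendix.

\section{Two Timescale Quasi-Stochastic Approximation}
\label{s:main}

\subsection{Assumptions}

Let $x=(\theta;\lambda)\in\R^d\times\R^{d'}$, $f=(g;h)$ and $\G_t=\operatorname{diag}(a_tI,b_tI)$, so that \eqref{e:qsa} reads $\dot X_t=\G_tf(X_t,\Phi_t)$. Superscripts $\sf s$ and $\sf f$ select slow and fast blocks, and $|\cdot|$ is the Euclidean or Frobenius norm. For a function $u$ on $\Omega$, let $\av u$ be its mean, $u_k$ its Fourier coefficients, and $Du$ its derivative in the direction $\omega$. Write $\bar f(x)=\av{f(x,\cdot)}$ and $\tilde f=f-\bar f$.

\head{(B0)} The entries of $\omega$ are linearly independent over $\mathbb Q$, and $f(x,-z)=f(x,z)$.

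\head{(B1)} For an integer $\ell\ge1$, both $f$ and $\partial_xf$ are $C^\ell$ in $(x,z)$.

\head{(B2)} For each $\theta$, the fast mean flow $\dot\lambda=\bar h(\theta,\lambda)$ is globally asymptotically stable, with equilibrium $\lambda^\circ(\theta)$. So is the slow mean flow $\dot\vartheta=\bar g(\vartheta,\lambda^\circ(\vartheta))$, with equilibrium $\theta^*$.

\head{(B3)} The matrix $\partial_\lambda\bar h(\theta,\lambda^\circ(\theta))$ is Hurwitz for each $\theta$. So is the Jacobian $A^\bullet$ of $\theta\mapsto\bar g(\theta,\lambda^\circ(\theta))$ at $\theta^*$.

\smallskip
The map $\lambda^\circ$ is $C^2$ by the implicit function theorem. Put $\lambda^*=\lambda^\circ(\theta^*)$ and $x^*=(\theta^*;\lambda^*)$.

Evenness in (B0) is automatic for the probing signal \eqref{e:probe}, which is the one used in \cite{LM}. Rational independence is explicit in \cite{LMf}, and is implicit in \cite{LM}, where the uniform law is the only invariant measure of the clock. The differentiability assumed in \cite{LM} implies (B1) with $\ell=1$. The global Lipschitz bounds and Lyapunov functions assumed there are not needed.

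Denote $f^*=(g^*;h^*)=f(x^*,\cdot)$, $\bar A=\partial_x\bar f(x^*)$, and $\tilde A=[\tilde A^\theta,\tilde A^\lambda]=\partial_x\tilde f(x^*,\cdot)$. Both $f^*$ and $\tilde A$ are even with zero mean. With $Q=\bar A^{\sf sf}(\bar A^{\sf ff})^{-1}$ and $\Pi=[I,-Q]$,
\begin{equation}
\Pi\bar A=[A^\bullet,0].
\label{e:schur}
\end{equation}
In particular $\bar A$ is invertible. Fix $\mu\in(0,1]$ such that $|e^{tA^\bullet}|+|e^{t\bar A^{\sf ff}}|=O(e^{-2\mu t})$.

\head{Gains}
Let $0<\delta\le\mu/2$. Positive $C^1$ gains are called \emph{$\delta$-admissible} on $[t_0,\infty)$ if
\begin{equation}
b_t\le\delta,\qquad a_t\le\delta b_t,\qquad
|\dot a_t|/a_t+|\dot b_t|/b_t\le\delta a_t,\qquad t\ge t_0.
\label{e:adm}
\end{equation}
Put $s_t=\int_{t_0}^ta$ and $\E_t=e^{-\mu s_t}$. The last condition gives $s_t\to\infty$ and $a_t\ge a_{t_0}e^{-\delta s_t}$. Hence the transient $\E_t$ vanishes, and is $O(a_t^2)$.

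\head{Resolvents}
For $\eps>0$ and continuous $u$ define
\[
R_\eps u\,(z)=\eps\int_0^\infty e^{-\eps t}u(z-t\omega)\,dt .
\]
This operator multiplies $u_k$ by $\eps/(\eps+2\pi i\,k\cdot\omega)$. The two moduli are
\begin{align}
\kappa(\eps)&=\sup\big\{\|R_\eps u\|_\infty:\ u\colon\Omega\to\R,\ \av u=0,\ \|u\|_{C^\ell}\le1\big\},\\
\sigma(\eps)^2&=\|R_\eps h^*\|_2^2+\|R_\eps\tilde A^\lambda\|_2^2
=\sum_{k\ne0}\frac{\eps^2\,(|h^*_k|^2+|\tilde A^\lambda_k|^2)}{\eps^2+(2\pi k\cdot\omega)^2}.
\label{e:sigma}
\end{align}
The vector $\omega$ is \emph{Diophantine} with exponent $\tau>0$ if $\inf_{k\in\mathbb Z^K\setminus\{0\}}|k|^\tau|k\cdot\omega|>0$. Almost every $\omega$ has this property for each $\tau>K-1$. Rationally independent logarithms of positive rationals have it for some $\tau$, by Baker's theorem \cite[Thm.~3.1]{Baker}.

Throughout, $C$ denotes a constant that may change from line to line. It never depends on the gains, $\delta$, $t_0$, $\Phi_0$ or time. The following estimates are classical in nature.

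\begin{proposition}
\label{p:mod}
Suppose (B0)--(B3) hold, and let $0<\eps\le1$.
\itm{(i)} $\sigma(\eps)\le C\kappa(\eps)$, and $\kappa(\eps)\to0$ as $\eps\downarrow0$.
\itm{(ii)} If $\omega$ is Diophantine with exponent $\tau\neq\ell$, then $\kappa(\eps)\le C\eps^{\min(1,\ell/\tau)}$.
\itm{(iii)} If $h^*$ and $\tilde A^\lambda$ are trigonometric polynomials, then $\sigma(\eps)\le C\eps$, with no further condition on $\omega$.
\end{proposition}

\subsection{Main Results}

The first theorem concerns \eqref{e:qsa} with no modification.

\begin{theorem}[Convergence]
\label{t:main}
Suppose (B0)--(B3) hold. For each $r\ge1$ there are $\delta>0$ and $C<\infty$ such that, if the gains are $\delta$-admissible on $[t_0,\infty)$ and $|X_{t_0}-x^*|\le r$, then the solution to \eqref{e:qsa} exists for all $t\ge t_0$ and satisfies:
\itm{(i)} $|\Theta_t-\theta^*|\le C\,[\E_t+\kappa(a_t)+\sigma(b_t)^2]$.
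\itm{(ii)} $|\Lambda_t-\lambda^*|\le C\,[\E_t+\kappa(b_t)]$.
\itm{(iii)} If $b_t\equiv\beta$, then for a vector $\theta^\beta$ independent of the slow gain and the initial condition,
\[
|\Theta_t-\theta^\beta|\le C\,[\E_t+\kappa(a_t)],\qquad |\theta^\beta-\theta^*|\le C\sigma(\beta)^2 .
\]
The constants depend on $f$ only through $\bar f$ and bounds on the $C^\ell$ norms of $f$ and $\partial_xf$ on compact sets.
\end{theorem}

If $\omega$ is Diophantine and $\ell>\tau$, the bound in (i) is $O(a_t+b_t^2)$ as $t\to\infty$.

To compare with \eqref{e:LM}, note that mixed gains are $\delta$-admissible when $\beta\le\delta$ and $t_0$ is large. The ultimate bound on $X_t$ assumed in \cite{LM} supplies $r$. For $\ell>\tau$ the theorem therefore gives \eqref{e:LM} with bias $O(\beta^2)$. The need for smoothness beyond $C^2$ is not particular to this paper: Section~\ref{s:lin} shows that even the last bound in \eqref{e:LM} can fail without it.

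Consider next the vanishing gains
\begin{equation}
a_t=\alpha(1+t)^{-\rho},\qquad b_t=\beta(1+t)^{-\rho'},\qquad 0<\rho'\le\rho\le1 .
\label{e:power}
\end{equation}
If $\rho'<\rho<1$ they are eventually $\delta$-admissible for every $\delta$, so Theorem~\ref{t:main} applies to every bounded solution. If $\rho'=\rho=1$ they are eventually $\delta$-admissible provided $\alpha\ge2/\delta$ and $\beta\ge\alpha/\delta$.

\begin{theorem}[Quartic Rates]
\label{t:avg}
Suppose that $f$ is $C^\infty$, that $\omega$ is Diophantine with exponent $\tau$, and that the assumptions of Theorem~\ref{t:main} hold with $\ell>\tau$ and the gains \eqref{e:power}. Let $\hat f$ be the zero-mean solution to $D\hat f=-f^*$. Then, as $t,T\to\infty$,
\itm{(i)} $X_t=x^*-\G_t\hat f(\Phi_t)+O(b_t^2)$.
\itm{(ii)} The average $X^{\rm PR}_T=\frac2T\int_{T/2}^TX_t\,dt$ satisfies $|X_T^{\rm PR}-x^*|^2=O(b_T^4)$.
\end{theorem}

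The choice $\rho'=\rho=1$ gives squared error $O(T^{-4})$. If $\rho\ge2\rho'$, the slow variable has squared error $O(b_t^4)$ without averaging.

The last result returns to mixed gains. The bias is caused by oscillation of $\Lambda_t$, which can be cancelled by evaluating $h$ at a slowly moving anchor $Y_t$:
\begin{equation}
\begin{aligned}
\ddt\Theta_t&=a_t\,g(X_t,\Phi_t), &\qquad \ddt Y_t&=\beta a_t\,[X_t-Y_t],\\
\ddt\Lambda_t&=\beta\,[h(X_t,\Phi_t)-h(Y_t,\Phi_t)+m_t], & \ddt m_t&=a_t\,[h(Y_t,\Phi_t)-m_t].
\end{aligned}
\label{e:cv}
\end{equation}
The new states are initialized by $Y_{t_0}=X_{t_0}$ and $m_{t_0}=\beta\int_0^{1/\beta}h(X_{t_0},\Phi_t)\,dt$. No derivatives of $f$ are used.

\begin{theorem}[Bias Elimination]
\label{t:cv}
Suppose (B0)--(B3) hold. For each $r\ge1$ there are $\delta>0$ and $C<\infty$ with the following property. If $a_t$ and $b_t\equiv\beta$ are $\delta$-admissible on $[t_0,\infty)$, $\dot a_t/a_t^2\to0$, and $|X_{t_0}-x^*|\le r$, then the solution to \eqref{e:cv} satisfies
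\[
\limsup_{t\to\infty}\frac{|\Theta_t-\theta^*|+|\Lambda_t-\lambda^*|}{\kappa(a_t)}\le C .
\]
\end{theorem}

For the gains and frequencies of \cite{LM} and smooth $f$, both errors are thus $O(a_t)$.

\subsection{Resolvents and the steady state}

From now on coordinates are chosen so that $x^*=0$.

The operator $R_\eps$ is an average of translations. It therefore preserves means, and does not increase the supremum, $C^\ell$ or $L^2$ norm. Differentiating the defining integral gives
\begin{equation}
DR_\eps u=\eps(u-R_\eps u),\qquad \eps\,\partial_\eps R_\eps=(I-R_\eps)R_\eps .
\label{e:res}
\end{equation}
Evenness is used through the identity
\begin{equation}
\av{(R_\eps u)\,v}=\av{(R_\eps u)(R_\eps v)}\qquad\text{for even }u,v.
\label{e:sym}
\end{equation}
To see this, let $\mathsf m_k$ be the Fourier multiplier of $R_\eps$. Pairing $k$ with $-k$, the left side is $\sum_k\operatorname{Re}(\mathsf m_k)u_kv_k$. The right side is $\sum_k|\mathsf m_k|^2u_kv_k$, and $\operatorname{Re}(\mathsf m_k)=|\mathsf m_k|^2$.

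The next representation takes the place of the perturbative mean flow of \cite{LM}. Let $M_\beta=[M_\beta^\theta,M_\beta^\lambda]=R_\beta\tilde A$, and define
\begin{align*}
N(x,z)&=f(x,z)-f^*(z)-[\bar A+\tilde A(z)]x,\\
U_\beta(x,z)&=R_\beta f^*(z)+M_\beta(z)x,\\
W_\beta(x,z)&=N(x,z)+U_\beta(x,z)-M^\lambda_\beta(z)h(x,z).
\end{align*}
By (B1) and \eqref{e:res}, the following hold for $|x|\le1$:
\begin{equation}
\begin{gathered}
|U_\beta|+|\partial_xU_\beta|+|\beta\partial_\beta U_\beta|+|\beta\partial_\beta W_\beta|\le C\kappa(\beta),\\
|W_\beta|\le C[|x|^2+\kappa(\beta)],\qquad |\partial_xW_\beta|\le C[|x|+\kappa(\beta)].
\end{gathered}
\label{e:UW}
\end{equation}
All six functions in \eqref{e:UW} are also bounded in $C^\ell(\{|x|\le1\}\times\Omega)$, uniformly in $\beta$.

\begin{proposition}[Resolvent Mean Flow]
\label{p:rmf}
For any $C^1$ path $x_t=(\theta_t;\lambda_t)$ and positive $C^1$ gain $b_t$,
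\begin{equation}
\begin{aligned}
f(x_t,\Phi_t)&=\bar Ax_t+W_{b_t}(x_t,\Phi_t)+b_t^{-1}\ddt\big[U_{b_t}(x_t,\Phi_t)\big]-b_t^{-1}\Xi_t,\\
\Xi_t&=M_\beta^\theta\dot\theta_t+M_\beta^\lambda[\dot\lambda_t-b_th]+\dot b_t\,\partial_\beta U_\beta,
\end{aligned}
\label{e:rmf}
\end{equation}
where the functions in $\Xi_t$ are evaluated at $(\beta,x,z)=(b_t,x_t,\Phi_t)$.
\end{proposition}

\begin{proof}
The chain rule and \eqref{e:res} give $\ddt U=b_t(f^*+\tilde Ax_t-U)+b_tM^\lambda h+\Xi_t$. Solve for $f^*+\tilde Ax_t$, and add $\bar Ax_t+N$.
\end{proof}

For a function $x(\cdot)$ on $\Omega$, write $f(x,\cdot)$ for $z\mapsto f(x(z),z)$, and likewise for other functions of $(x,z)$.

\begin{theorem}[Steady State]
\label{t:ss}
Suppose (B0)--(B3) hold. There are $\beta_0>0$ and a $C^1$ map $(\beta,z)\mapsto x_\beta(z)=(\theta^\beta;\phi_\beta(z))$ on $(0,\beta_0]\times\Omega$ such that:
\itm{(i)} $\|x_\beta\|_\infty+\|\beta\partial_\beta x_\beta\|_\infty\le C\kappa(\beta)$ and $\|x_\beta\|_{C^\ell}+\|\beta\partial_\beta x_\beta\|_{C^\ell}\le C$.
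\itm{(ii)} $D\phi_\beta=\beta h(x_\beta,\cdot)$ and $\av{g(x_\beta,\cdot)}=0$.
\itm{(iii)} $|\theta^\beta|+|\av{\phi_\beta}|\le C\sigma(\beta)^2$.
\end{theorem}

\begin{proof}
Let $\mathcal X=\R^d\times C(\Omega,\R^{d'})$. For continuous $u,w\colon\Omega\to\R^{d+d'}$, define $\mathcal L_\beta(u,w)=x=(\theta;\phi)\in\mathcal X$ by
\[
\theta=-(A^\bullet)^{-1}\Pi\av w,\qquad
\phi(z)=u^{\sf f}(z)+\beta\int_0^\infty e^{\beta t\bar A^{\sf ff}}
\big[\bar A^{\sf fs}\theta+\bar A^{\sf ff}u^{\sf f}+w^{\sf f}\big](z-t\omega)\,dt .
\]
Then
\begin{equation}
D(\phi-u^{\sf f})=\beta[\bar Ax+w]^{\sf f},\qquad \bar A\av x+\av w=0 .
\label{e:L}
\end{equation}
The first identity follows by differentiation. Its mean is the fast block of the second, and the slow block then follows from \eqref{e:schur} and the choice of $\theta$. The linear operators $\mathcal L_\beta$ and $\beta\partial_\beta\mathcal L_\beta$ commute with translations. Since $\bar A^{\sf ff}$ is Hurwitz, they are bounded uniformly in $\beta$, in both the supremum and the $L^2$ norm.

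For $y\in\R^K$ and $x\in\mathcal X$ put
\[
\mathcal T(\beta,y,x)=\mathcal L_\beta\big(U_\beta(x(\cdot),\cdot+y),\,W_\beta(x(\cdot),\cdot+y)\big).
\]
By \eqref{e:UW} there are $\varrho_0\in(0,1)$ and $\beta_0>0$ such that the following hold for $\beta\le\beta_0$. On the ball $\|x\|_\infty\le\varrho_0$, the map $\mathcal T$ is $\frac12$-Lipschitz in $x$ for both norms, and $\|\mathcal T(\beta,y,0)\|_\infty\le C\kappa(\beta)<\varrho_0/2$. Hence $\mathcal T$ has a unique fixed point $x(\beta,y)$ in this ball. It lies in the interior and has norm at most $C\kappa(\beta)$. Set $x_\beta=x(\beta,0)$. Uniqueness gives $x(\beta,y)=x_\beta(\cdot+y)$.

(i) Composition with a $C^\ell$ function is a $C^\ell$ map between spaces of continuous functions. Thus $\mathcal T$ is $C^1$ in all its variables, while $\mathcal T$, $\partial_x\mathcal T$ and $\beta\partial_\beta\mathcal T$ are $C^\ell$ in $(y,x)$, with bounds uniform in $\beta$. Since $\|(I-\partial_x\mathcal T)^{-1}\|\le2$, the implicit function theorem shows that $x(\beta,y)$ is $C^1$, and is $C^\ell$ in $y$ with uniform bounds. The latter property passes to
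\[
\beta\partial_\beta x(\beta,y)=(I-\partial_x\mathcal T)^{-1}\beta\partial_\beta\mathcal T ,
\]
whose norm is at most $C\kappa(\beta)$ by \eqref{e:UW}. As $x_\beta(y)=x(\beta,y)(0)$, this proves (i).

(ii) Let $u=U_\beta(x_\beta,\cdot)$, $w=W_\beta(x_\beta,\cdot)$ and $E=\beta^{-1}D\phi_\beta-h(x_\beta,\cdot)$. Proposition~\ref{p:rmf}, applied to the path $x_\beta(\Phi_t)$ with $b_t\equiv\beta$, gives
\[
f(x_\beta,\cdot)=\bar Ax_\beta+w+\beta^{-1}Du-M_\beta^\lambda E .
\]
By \eqref{e:L} the fast block reads $E=[M^\lambda_\beta E]^{\sf f}$. Hence $E=0$, once $\beta_0$ is so small that $\|M_\beta^\lambda\|_\infty<1$. Taking means and using \eqref{e:L} again gives $\av{f(x_\beta,\cdot)}=0$.

(iii) The value $\mathcal L_\beta(u,w)$ depends only on $u^{\sf f}$, $w^{\sf f}$ and $\av w$. At $x=0$ these equal $R_\beta h^*$, $R_\beta h^*-[M^\lambda_\beta h^*]^{\sf f}$ and $-\av{M^\lambda_\beta h^*}$. So $\|\mathcal T(\beta,0,0)\|_2\le C\sigma(\beta)$, and the $L^2$ contraction gives $\|x_\beta\|_2\le C\sigma(\beta)$. Since $R_\beta f^*$ and $M_\beta^\theta$ have zero mean, \eqref{e:L} gives
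\[
-\bar A\av{x_\beta}=\av{N(x_\beta,\cdot)}+\av{M_\beta^\lambda\phi_\beta}
-\av{M_\beta^\lambda[h(x_\beta,\cdot)-h^*]}-\av{M_\beta^\lambda h^*}.
\]
The first three terms are $O(\sigma(\beta)^2)$, by $|N|\le C|x|^2$ and the Cauchy--Schwarz inequality. So is the last, because $\av{M_\beta^\lambda h^*}=\av{M^\lambda_\beta R_\beta h^*}$ by \eqref{e:sym}. Finally, $\bar A$ is invertible.
\end{proof}

Theorem~\ref{t:main} is deduced in Appendix~\ref{a:err} in three steps:

\head{1.} Comparison with the mean flows brings $X_t$ into a small ball around $x^*$.

\head{2.} Representation \eqref{e:rmf} is written for both $X_t$ and $x_{b_t}(\Phi_t)$. The oscillation of order $\kappa(b_t)$ cancels in the difference.

\head{3.} What remains is a zero-mean forcing of the slow equation, which contributes $\kappa(a_t)$, and the drift of $\theta^{b_t}$, which contributes $\sigma(b_t)^2$.

\section{Examples}
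\label{s:ex}

In this section $\omega$ is any rationally independent vector, and $u$ is a scalar, even, zero-mean $C^\ell$ function on $\Omega$. Each model has $x^*=0$.

\subsection{Linear models}
\label{s:lin}

Take $g=-\theta+u(z)$ and $h=-\lambda+u(z)$, with constant gains $\alpha,\beta$. Then $\Theta_t-R_\alpha u(\Phi_t)\to0$ and $\Lambda_t-R_\beta u(\Phi_t)\to0$. Orbits of the clock are dense, so
\[
\limsup_{t\to\infty}|\Theta_t|=\|R_\alpha u\|_\infty,\qquad
\limsup_{t\to\infty}|\Lambda_t|=\|R_\beta u\|_\infty .
\]
The next result shows that neither $\kappa(a_t)$ nor $\kappa(b_t)$ can be improved in Theorem~\ref{t:main}, uniformly over this family.

\begin{proposition}
For each $\eps>0$ there is such a function $u$ with $\|u\|_{C^\ell}\le1$ and $\|R_\eps u\|_\infty\ge\kappa(\eps)/4$.
\end{proposition}

\begin{proof}
After a translation and a change of sign, there is a zero-mean $v$ with $\|v\|_{C^\ell}\le1$ and $R_\eps v(0)\ge\kappa(\eps)/2$. Let $\check v(z)=v(-z)$. Since $R_\eps\check v$ has zero mean, $R_\eps\check v(2y)\ge0$ for some $y$. The function $u(z)=\frac12[v(z-y)+\check v(z+y)]$ is even, and $R_\eps u(y)\ge\kappa(\eps)/4$.
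\end{proof}

\head{Smoothness}
Let $K\ge7$. Dirichlet's theorem gives nonzero $k^j\in\mathbb Z^K$ with $|k^{j+1}|\ge2|k^j|$ and $|k^j\cdot\omega|\le C|k^j|^{-6}$. Put
\[
u(z)=\sum_j|k^j|^{-5}\prod_{i=1}^K\cos(2\pi k^j_iz_i).
\]
The $j$th product is a product of Chebyshev polynomials in $\xi_i=\cos2\pi z_i$. By Markov's inequality, its partial derivatives in $\xi$ of order at most two are bounded by $|k^j|^4$ on $[-1,1]^K$. Thus $u$ is a $C^2$ function of the probing signal. For $\beta=|k^j|^{-6}$, the Fourier coefficient at $k^j$ gives $\|R_\beta u\|_\infty\ge\beta^{5/6}/C$. Two derivatives therefore do not suffice for $\limsup|\Lambda_t|=O(\beta)$, whatever the frequencies.

\head{Symmetry}
Let $K=1$, $\nu=2\pi\omega$, $h=-\lambda+\cos2\pi z$ and $g=-\theta+\lambda\sin2\pi z$. All assumptions hold except evenness. The fast steady state is $\beta(\beta\cos2\pi z+\nu\sin2\pi z)/(\beta^2+\nu^2)$. With mixed gains, $\Theta_t\to\frac12\beta\nu/(\beta^2+\nu^2)$, so the bias is of first order.

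\subsection{A quadratic model}

Curvature turns variance into bias, as is familiar from SA \cite{MS}. Take $d=1$, $d'=2$, $u\neq0$, and
\[
g=-\theta+\lambda_2,\qquad h=(-\lambda_1+u(z);\ -\lambda_2+\lambda_1^2).
\]
Assumptions (B0)--(B3) hold, and $\sigma(\beta)=\|R_\beta u\|_2\ge\beta/C$ for $\beta\le1$.

\begin{proposition}
The following hold for this model.
\itm{(i)} With mixed gains, $\Theta_t\to\sigma(\beta)^2$. The limit is the same if $\Lambda_t$ passes through any stable linear time-invariant filter with unit DC gain before it enters $g$.
\itm{(ii)} Under the assumptions of Theorem~\ref{t:avg} with $\rho<1$, $\liminf_{T\to\infty}\Theta_T^{\rm PR}/b_T^2>0$.
\end{proposition}

\begin{proof}
(i) The steady state of $\Lambda_{2,t}$ is $R_\beta[(R_\beta u)^2](\Phi_t)$, whose mean is $\sigma(\beta)^2$. A filter of the stated kind preserves this mean. In either case $\dot\Theta_t=a_t[-\Theta_t+\psi(\Phi_t)+o(1)]$, with $\psi\in C^\ell$ and $\av\psi=\sigma(\beta)^2$. Lemma~\ref{l:noise}, applied to $\psi-\av\psi$ with $c_t=a_t$, gives $\Theta_t\to\av\psi$.

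(ii) Let $\hat u$ be the zero-mean solution to $D\hat u=-u$. Theorem~\ref{t:avg} gives $\Lambda_{1,t}=-b_t\hat u(\Phi_t)+O(b_t^2)$, while $\Theta_t$ and $\Lambda_{2,t}$ are $O(b_t^2)$. Moreover,
\[
\Theta_t=\Lambda_{1,t}^2-\dot\Lambda_{2,t}/b_t-\dot\Theta_t/a_t .
\]
Integrating by parts, the last two terms contribute $O(b_T^2/a_T)=o(Tb_T^2)$ to the integral over $[T/2,T]$. Equidistribution of the clock then shows that the limit inferior is at least $\av{\hat u^2}>0$.
\end{proof}

\section{Conclusions}
\label{s:conc}

With a reversible probing signal, the bias of two timescale QSA is quadratic in the modulus $\sigma$, for every rationally independent frequency vector. This leads to sharp bounds for constant, mixed and vanishing gains. For smooth vector fields and Diophantine frequencies, averaging gives quartic rates. A control variate removes the remaining bias.

Several questions are not settled here:

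\itm{$\triangle$} The fast gain is assumed small. The extremum seeking example of \cite{LM} has $\beta=1$, and is not covered.

\itm{$\triangle$} The algorithm \eqref{e:cv} evaluates $h$ at two points. Can the bias be removed at fixed $\beta$ with one evaluation and a finite-dimensional state?

\itm{$\triangle$} The theory is in continuous time. It would be useful to know which discretizations preserve the cancellation in \eqref{e:sym}.

\begin{thebibliography}{99}

\bibitem{Baker} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{Borkar} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.}, 29(5):291--294, 1997.

\bibitem{GV} G.~Gentile and F.~Vaia. Response solutions for forced systems with large dissipation and arbitrary frequency vectors. arXiv:1606.06878, 2016.

\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems}, 2013.

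\bibitem{Khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice-Hall, 3rd edition, 2002.

\bibitem{KV} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19, 1986.

\bibitem{KKO} P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.

\bibitem{KT} V.~R. Konda and J.~N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14(2):796--819, 2004.

\bibitem{Kwon} J.~Kwon, L.~Dotson, Y.~Chen, and Q.~Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. In \emph{Proc. AISTATS}, PMLR 258:3781--3789, 2025.

\bibitem{LBG} D.~R. Lamouri, D.~Baudry, and N.~Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.

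\bibitem{LMq} C.~K. Lauand and S.~Meyn. Approaching quartic convergence rates for quasi-stochastic approximation with application to gradient-free optimization. In \emph{Advances in Neural Information Processing Systems}, 2022. See also arXiv:2206.00814.

\bibitem{LMf} C.~K. Lauand and S.~Meyn. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371, 2022.

\bibitem{LM} C.~K. Lauand and S.~Meyn. Markovian foundations for quasi-stochastic approximation in two timescales: Extended version. arXiv:2409.07842, 2024.

\bibitem{MZZ} S.~Ma, Y.~Zhou, and S.~Zou. Variance-reduced off-policy TDC learning: Non-asymptotic convergence analysis. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{MS} A.~Ch. Madhusudanarao and R.~Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246, 2026.

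\bibitem{Meyn} S.~Meyn. \emph{Control Systems and Reinforcement Learning}. Cambridge University Press, 2022.

\bibitem{MP} A.~Mokkadem and M.~Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16:1671--1702, 2006.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem{Russ} H.~R\"ussmann. On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. In \emph{Lecture Notes in Physics} 38, pages 598--624. Springer, 1975.

\bibitem{WL} F.~Wang and R.~de~la Llave. Response solutions to quasi-periodically forced systems, even to possibly ill-posed PDEs, with strong dissipation and any frequency vectors. arXiv:1907.02835, 2019.

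\end{thebibliography}

\appendix
\bigskip
\centerline{\Large\bf Appendix}

\section{Resolvent Bounds}

Write $\gamma_t=a_t/b_t$. For $\delta$-admissible gains, $\gamma_t\le\delta$ and $|\dot\gamma_t|\le\delta a_t\gamma_t$.

\begin{lemma}
\label{l:kappa}
If $\eps\le\eps'$, then $\kappa(\eps)\le\kappa(\eps')\le(2\eps'/\eps-1)\kappa(\eps)$. Consequently:
\itm{(i)} $\eps\le C\kappa(\eps)$ for $\eps\le1$, and $\gamma_t\kappa(b_t)\le2\kappa(a_t)$.
\itm{(ii)} If $c_t>0$ and $|\dot c_t|\le\eta a_tc_t$, then each of $\kappa(c_t)$, $\sigma(c_t)^2$ and $c_t^2$ becomes non-decreasing in $t$ when multiplied by $e^{2\eta s_t}$.
\end{lemma}

\begin{proof}
For any $\eps,\eps'>0$, comparison of Fourier multipliers gives
\[
R_\eps=\big[(\eps/\eps')I+(1-\eps/\eps')R_\eps\big]R_{\eps'} .
\]
This gives the first inequality, and exchanging $\eps$ and $\eps'$ gives the second. Part (i) follows, since $\kappa(1)>0$.

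For (ii), each of $\kappa(\eps)$, $\sigma(\eps)^2$ and $\eps^2$ is non-decreasing in $\eps$, and is non-increasing after division by $\eps^2$. For $\kappa$ this uses $2y-1\le y^2$, and for $\sigma$ it follows from \eqref{e:sigma}. It remains to note that $|\log c_t-\log c_{t'}|\le\eta|s_t-s_{t'}|$.
\end{proof}

\begin{lemma}
\label{l:noise}
Let the gains be admissible, and let $c_t$ be either $a_t$ or $b_t$. Suppose that $F_t(z)$ and $\partial_tF_t(z)$ are continuous in $(t,z)$, that $\av{F_t}=0$, and that $\|F_t\|_{C^\ell}+c_t^{-1}\|\partial_tF_t\|_{C^\ell}\le H_t$. Then, with $P$ of class $C^1$,
\[
F_t(\Phi_t)=\dot P_t/c_t+w_t,\qquad |P_t|+|w_t|\le C\kappa(c_t)H_t .
\]
\end{lemma}

\begin{proof}
Take $P_t=R_{c_t}F_t(\Phi_t)$. By \eqref{e:res}, the identity holds with
\[
w_t=\big[R_{c_t}F_t-c_t^{-1}R_{c_t}\partial_tF_t-\dot c_tc_t^{-2}(I-R_{c_t})R_{c_t}F_t\big](\Phi_t).
\]
The bound follows because $\av{\partial_tF_t}=0$ and $|\dot c_t|\le c_t^2$.
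\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mod}]
The bound $\sigma\le C\kappa$ and part (iii) are immediate from \eqref{e:sigma}.

Let $\av u=0$ and $\|u\|_{C^\ell}\le1$. Fix a smooth $\chi\colon\R^K\to[0,1]$, supported in the unit ball and equal to one near the origin. The polynomial with coefficients $\chi(k/n)u_k$ is the convolution of $u$ with a rapidly decaying kernel of width $1/n$, unit mass and vanishing moments. By Taylor's formula it is within $Cn^{-\ell}$ of $u$. Hence
\[
\|R_\eps u\|_\infty\le Cn^{-\ell}+\eps\sum_{0<|k|\le n}\frac{|u_k|}{|k\cdot\omega|}.
\]
Since $|u_k|\le1$, letting $\eps\downarrow0$ and then $n\to\infty$ proves (i).

Part (ii) uses the spacing argument of \cite{Russ}. On the shell $2^j\le|k|<2^{j+1}$, the numbers $k\cdot\omega$ are at distance at least $2^{-j\tau}/C$ from each other and from zero. Summing over the shell gives $\sum|k\cdot\omega|^{-2}\le C4^{j\tau}$, while Parseval's identity gives $\sum|u_k|^2\le C4^{-j\ell}$. By the Cauchy--Schwarz inequality, the shell contributes at most $C2^{j(\tau-\ell)}$ to the sum above. Take $n=\eps^{-1/\tau}$.
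\end{proof}

\section{Estimation Error Bounds}
\label{a:err}

A \emph{weight} is a continuous function $p_t>0$ for which $p_te^{\mu s_t}$ is non-decreasing. Sums of weights are weights. On a given interval $[t_1,t_2]\subset[t_0,\infty)$, write $\|y\|_p=\max_t|y_t|/p_t$. No constant below depends on $t_2$.

The first lemma controls the linearized dynamics.

\begin{lemma}
\label{l:lin}
There are $\delta_0>0$ and $C$, depending only on $\bar A$ and $\mu$, such that the following holds for $\delta_0$-admissible gains and any weight $p$. If $e,S,P$ are $C^1$ and
\[
\G_t^{-1}\dot e_t=\bar Ae_t+(\dot S_t/a_t;\,0)+\dot P_t/b_t+w_t,\qquad t_1\le t\le t_2,
\]
then $\|e\|_p\le CJ$, where $J=|e_{t_1}|/p_{t_1}+\|S\|_p+\|P\|_p+\|w\|_p$.
\end{lemma}

\begin{proof}
Let $(c_t,\mathsf A)$ be $(a_t,A^\bullet)$ or $(b_t,\bar A^{\sf ff})$. For $t'\le t$ we have $p_{t'}\le p_t\exp(\mu\int_{t'}^tc)$. Variation of constants therefore gives
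\begin{equation}
\dot y=c_t(\mathsf Ay+v)\quad\Longrightarrow\quad\|y\|_p\le C\big(|y_{t_1}|/p_{t_1}+\|v\|_p\big).
\label{e:voc}
\end{equation}
Multiply the equation for $e$ by $a_t\Pi$ and use \eqref{e:schur}:
\[
\dot e^{\sf s}-\gamma Q\dot e^{\sf f}=aA^\bullet e^{\sf s}+\dot S+\gamma\Pi\dot P+a\Pi w .
\]
With $V=Qe^{\sf f}+\Pi P$ and $y=e^{\sf s}-S-\gamma V$, this becomes
\[
\dot y=a\big[A^\bullet y+A^\bullet S+\gamma A^\bullet V-(\dot\gamma/a)V+\Pi w\big].
\]
So \eqref{e:voc} gives $\|e^{\sf s}\|_p\le C(J+\delta_0\|e^{\sf f}\|_p)$. Next, $y=e^{\sf f}-P^{\sf f}$ satisfies
\[
\dot y=b\big[\bar A^{\sf ff}y+\bar A^{\sf ff}P^{\sf f}+\bar A^{\sf fs}e^{\sf s}+w^{\sf f}\big],
\]
so $\|e^{\sf f}\|_p\le C(J+\|e^{\sf s}\|_p)$. The two bounds give the result when $\delta_0$ is small.
\end{proof}

The second lemma brings trajectories near $x^*$.

\begin{lemma}
\label{l:glob}
For each $r\ge1$ there are a closed ball $B$, centered at $0$ with radius larger than $r$, and constants $\eta_0,c,C>0$ with the following property. Let $\eta\le\eta_0$, and let the gains be $\eta$-admissible. Let $X$ be a $C^1$ path in $B$, defined on an interval starting at $t_0$, with $|X_{t_0}|\le r$ and
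\[
\dot\Theta_t=a_tg(X_t,\Phi_t),\qquad
\G_t^{-1}\dot X_t=\bar f(X_t)+\dot P_t/b_t+w_t,\qquad |P_t|+|w_t|\le\eta .
\]
Then $X$ does not meet $\partial B$, and $|X_t|\le C(e^{-cs_t}+\eta)$.
\end{lemma}

\begin{proof}
By (B2) and (B3) there are $C_1\ge1$ and $c_1>0$ such that the slow mean flow satisfies $|\vartheta_t|\le C_1e^{-c_1t}|\vartheta_0|$ for $|\vartheta_0|\le r$. Put $r_1=C_1r+1$ and $r_2=r+\max_{|\theta|\le r_1}|\lambda^\circ(\theta)|$. Likewise there are $C_2\ge1$ and $c_2>0$ such that the fast mean flow satisfies
\[
|\lambda_t-\lambda^\circ(\theta)|\le C_2e^{-c_2t}|\lambda_0-\lambda^\circ(\theta)|
\qquad\text{if }|\theta|\le r_1,\ |\lambda_0-\lambda^\circ(\theta)|\le r_2 .
\]
Indeed, (B3) and compactness give such bounds in a uniform neighborhood of the equilibria. By (B2), continuous dependence and compactness, the solutions in question enter that neighborhood within a common time and stay in a common bounded set.

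Choose $T$ with $C_ie^{-c_iT}\le\frac12$ for $i=1,2$. Let $B$ contain in its interior the set
\[
\mathcal K=\{x:\ |\theta|\le r_1,\ |\lambda-\lambda^\circ(\theta)|\le C_2r_2+1\}.
\]
The path starts in the interior of $\mathcal K$. Consider it up to the first time that it meets $\partial\mathcal K$, if there is one.

Divide time into windows on which $\int b=T$. Over any part of a window, $\int(\dot P+bw)=O(\eta)$ and $\Theta$ moves by $O(\eta)$. Let $\zeta_t=|\Lambda_t-\lambda^\circ(\Theta_t)|$, and suppose that a window starts at time $t'$ with $\zeta_{t'}\le r_2$. By Gr\"onwall's inequality, $\Lambda$ stays within $C\eta$ of the time-changed fast mean flow started from $X_{t'}$. So $\zeta\le C_2\zeta_{t'}+C\eta$ on the window, and $\zeta\le\frac12\zeta_{t'}+C\eta$ at its end. For small $\eta_0$, induction gives
\begin{equation}
\zeta_t\le C_2r_22^{-n}+C\eta\qquad\text{on window }n=0,1,\dots
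\label{e:fastwin}
\end{equation}

Now divide time into windows on which $\int a=T$. Over any part of such a window, $\int a\zeta=O(\eta)$, by \eqref{e:fastwin} and $a\le\eta b$. Integration by parts gives $\int(\gamma\dot P+aw)=O(\eta)$. Since $\bar g(X)=\bar g(\Theta,\lambda^\circ(\Theta))+O(\zeta)$, the same comparison with the slow mean flow gives
\begin{equation}
|\Theta_t|\le C_1r2^{-n}+C\eta\qquad\text{on slow window }n=0,1,\dots
\label{e:slowwin}
\end{equation}
When $C\eta_0<1$, the bounds \eqref{e:fastwin} and \eqref{e:slowwin} show that $\partial\mathcal K$ is never reached. Both window indices at time $t$ are at least $s_t/T-1$, and $|\Lambda_t|\le\zeta_t+C|\Theta_t|$. This gives the bound on $|X_t|$.
\end{proof}

The three main theorems can now be proved. In each proof, $\delta$ is decreased finitely many times.

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Step 1.} While $X_t\in B$ we have $|\dot X_t|\le Cb_t$. Lemma~\ref{l:noise}, with $F_t=\tilde f(X_t,\cdot)$ and $c_t=b_t$, then verifies the assumptions of Lemma~\ref{l:glob} with $\eta=\delta+C\kappa(\delta)$. So the solution stays in $B$ for all time.

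Let $X_t'=x_{b_t}(\Phi_t)$, and let $\varrho\in(0,1)$, to be chosen in Step 3. If $\delta$ is small in terms of $\varrho$, then $|X_t|\le\varrho$ and $|X'_t|\le\varrho$ for $t\ge t_1$, where $s_{t_1}$ depends on $\varrho$ but not on the gains. On $[t_0,t_1]$ the transient $\E_t$ is bounded below, so it suffices to consider $t\ge t_1$.

\emph{Step 2.} Put $e=X-X'$ and $v_t=g(x_{b_t},\cdot)$. Theorem~\ref{t:ss} gives
\[
\dot X'_t=(0;\,b_th(X_t',\Phi_t))+\dot b_t\,\partial_\beta x_{b_t}(\Phi_t),\qquad
\|\dot b_t\,\partial_\beta x_{b_t}\|_\infty\le Ca_t\kappa(b_t).
\]
Together with Lemma~\ref{l:kappa}(i), this yields
\[
\G_t^{-1}\dot e_t=f(X_t,\Phi_t)-f(X'_t,\Phi_t)
+\big(v_t(\Phi_t)-a_t^{-1}\ddt\theta^{b_t};\ 0\big)+O(\kappa(a_t)).
\]
Apply Proposition~\ref{p:rmf} to $X$ and to $X'$. For both paths $|\dot\theta_t|+|\dot\lambda_t-b_th|\le Ca_t$. Hence $|\Xi_t|/b_t\le C\gamma_t\kappa(b_t)\le C\kappa(a_t)$. Subtracting the two representations and using \eqref{e:UW},
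\[
f(X_t,\Phi_t)-f(X'_t,\Phi_t)=\bar Ae_t+\dot P_t/b_t+w_t ,
\]
where $P_t=M_{b_t}(\Phi_t)e_t$ and
\[
|P_t|+|w_t|\le C[\varrho+\kappa(\delta)]\,|e_t|+C\kappa(a_t).
\]
This constant does not depend on $\varrho$.

\emph{Step 3.} By Theorem~\ref{t:ss}, $\av{v_t}=0$, $\|v_t\|_{C^\ell}\le C$ and $\|\partial_tv_t\|_{C^\ell}\le C|\dot b_t|/b_t\le Ca_t$. Lemma~\ref{l:noise} with $c_t=a_t$ gives
\[
v_t(\Phi_t)=\dot Z_t/a_t+O(\kappa(a_t)),\qquad |Z_t|\le C\kappa(a_t).
\]
Thus Lemma~\ref{l:lin} applies with $S_t=Z_t-\theta^{b_t}$. Take $p_t=\E_t+\kappa(a_t)+\sigma(b_t)^2$, which is a weight by Lemma~\ref{l:kappa}(ii). Theorem~\ref{t:ss}(iii) gives $\|S\|_p\le C$. Hence, on any interval $[t_1,t_2]$,
\[
\|e\|_p\le C/\E_{t_1}+C[\varrho+\kappa(\delta)]\,\|e\|_p ,
\]
with $C$ independent of $\varrho$. Choose $\varrho$, and then $\delta$, so that the last coefficient is at most $\frac12$. This gives $|e_t|\le Cp_t$ for all $t\ge t_1$.

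Parts (i) and (ii) follow from $|\theta^{b_t}|\le C\sigma(b_t)^2$, $\|\phi_{b_t}\|_\infty\le C\kappa(b_t)$, and $\kappa(a_t)+\sigma(b_t)^2\le C\kappa(b_t)$. If $b_t\equiv\beta$, then $\theta^{b_t}$ is constant. The same argument with $S=Z$ and $p_t=\E_t+\kappa(a_t)$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:avg}]
In this proof the implied constants may depend on the gains and the solution. Theorem~\ref{t:main} and Proposition~\ref{p:mod}(ii) give $X_t=O(b_t)$. Also $1/t=O(b_t)$.

For smooth zero-mean $u$, let $\hat u$ be the zero-mean solution to $D\hat u=-u$. Its coefficients are $-u_k/(2\pi i\,k\cdot\omega)$. So $\hat u$ is smooth by the Diophantine condition, and it is odd when $u$ is even.

Call a function of time \emph{negligible} if it has the form $\dot P_t/b_t+w_t$ with $|P_t|+|w_t|=O(b_t^2)$. For any $C^1$ scalar function $y_t$,
\[
y_tu(\Phi_t)-\dot y_t\hat u(\Phi_t)
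=-b_t^{-1}\ddt\big[b_ty_t\hat u(\Phi_t)\big]+(\dot b_t/b_t)\,y_t\hat u(\Phi_t).
\]
This has two consequences, which are applied entry by entry:
\itm{(a)} If $y_t=O(b_t)$, then $y_tu(\Phi_t)-\dot y_t\hat u(\Phi_t)$ is negligible.
\itm{(b)} If in addition $\dot y_t=O(b_t^2)$, then $y_tu(\Phi_t)$ is negligible.

\smallskip
Let $e_t=X_t+\G_t\hat f(\Phi_t)$. Then
\[
\G_t^{-1}\dot e_t=\bar Ae_t+N(X_t,\Phi_t)+(\G_t^{-1}\dot\G_t-\bar A\G_t)\hat f(\Phi_t)+\tilde A(\Phi_t)X_t .
\]
The second term on the right is $O(b_t^2)$. The third is negligible by (b) and \eqref{e:power}. Let $\hat A=[\hat A^\theta,\hat A^\lambda]$ be the zero-mean solution to $D\hat A=-\tilde A$. By (a), the fourth term differs by a negligible function from
\[
\hat A(\Phi_t)\dot X_t=a_t(\hat A^\theta g^*)(\Phi_t)+b_t(\hat A^\lambda h^*)(\Phi_t)+O(b_t^2).
\]
The functions $\hat A^\theta g^*$ and $\hat A^\lambda h^*$ are odd, and hence have zero mean. So this expression is negligible by (b). Lemma~\ref{l:lin}, with $S=0$ and $p_t=b_t^2$, gives $e_t=O(b_t^2)$. This is (i).

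Since $\hat f$ is smooth with zero mean, $t\mapsto\hat f(\Phi_t)$ has a bounded primitive. Integration by parts gives $\int_{T/2}^T\G_t\hat f(\Phi_t)\,dt=O(b_T)$. Therefore $X^{\rm PR}_T=O(b_T/T+b_T^2)=O(b_T^2)$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cv}]
\emph{Step 1: stability.} Let $B$ be the ball of Lemma~\ref{l:glob}. While $X_t\in B$, convexity gives $Y_t\in B$ and $|m_t|\le\max_{B\times\Omega}|h|$. Put $q_t=m_t-\bar h(Y_t)$, so that
\[
\dot q_t=a_t[\tilde h(Y_t,\Phi_t)-q_t]-\partial_x\bar h(Y_t)\dot Y_t .
\]
Lemma~\ref{l:noise}, with $F_t=\tilde h(Y_t,\cdot)$ and $c_t=a_t$, gives $Z_t=O(\kappa(a_t))$ such that
\begin{equation}
\ddt(q_t-Z_t)=-a_t(q_t-Z_t)+a_t\,O\big(\kappa(a_t)+\beta|X_t-Y_t|\big).
\label{e:q}
\end{equation}
For $u=\tilde h(X_{t_0},\cdot)$, integrate $u=R_\beta u+\beta^{-1}DR_\beta u$ along the clock over $[0,1/\beta]$. This gives $|q_{t_0}|\le C\kappa(\beta)$. By \eqref{e:q} and Lemma~\ref{l:kappa}(i), $|q_t|\le C\kappa(\delta)$.

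The equations for $X$ in \eqref{e:cv} can be written
\begin{equation}
\begin{aligned}
\G_t^{-1}\dot X_t&=\bar f(X_t)+F_t(\Phi_t)+(g^*(\Phi_t);\,q_t),\\
F_t&=\big(\tilde g(X_t,\cdot)-\tilde g(0,\cdot);\ \tilde h(X_t,\cdot)-\tilde h(Y_t,\cdot)\big).
\end{aligned}
\label{e:cvsplit}
\end{equation}
Let $H_t=|X_t|+|Y_t|+|q_t|$. Then $\|F_t\|_{C^\ell}\le CH_t$. Since $\bar h(0)=0$, also $|m_t|\le CH_t$, and therefore
\[
\|\partial_tF_t\|_{C^\ell}\le C(|\dot X_t|+|\dot Y_t|)\le C(a_t+\beta H_t).
\]
Lemmas~\ref{l:noise} and \ref{l:kappa}(i) give
\begin{equation}
F_t(\Phi_t)=\dot P_t/\beta+w_t,\qquad |P_t|+|w_t|\le C[\kappa(\beta)H_t+\kappa(a_t)].
\label{e:F}
\end{equation}
Apply Lemma~\ref{l:noise} also to $g^*$, with $c_t=\beta$. Then \eqref{e:cvsplit} satisfies the assumptions of Lemma~\ref{l:glob} with $\eta=C\kappa(\delta)$. Hence $X$ stays in $B$ for all time, and $|X_t|\le C\kappa(\delta)$ for $t\ge t_1$, with $t_1$ finite.

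\emph{Step 2: rate.} Increase $t_1$ so that $|\dot a_t|\le\beta a_t^2/4$ for $t\ge t_1$, and put
\[
p_t=\kappa(a_t)+e^{-\beta(s_t-s_{t_1})/2}.
\]
Then $p_{t_1}\ge1$. By Lemma~\ref{l:kappa}(ii), $p_te^{\beta s_t/2}$ is non-decreasing for $t\ge t_1$, so in particular $p$ is a weight. On $[t_1,t_2]$, variation of constants in the equation for $Y$ and in \eqref{e:q} gives
\[
\|Y\|_p\le C+2\|X\|_p,\qquad \|q\|_p\le C+C\beta(\|X\|_p+\|Y\|_p).
\]
Return to \eqref{e:cvsplit}, now applying Lemma~\ref{l:noise} to $g^*$ with $c_t=a_t$. For $t\ge t_1$ we have $|\bar f(X_t)-\bar AX_t|\le C\kappa(\delta)|X_t|$. Together with \eqref{e:F}, Lemma~\ref{l:lin} gives
\[
\|X\|_p\le C+C\|q\|_p+C\kappa(\delta)(\|X\|_p+\|Y\|_p).
\]
These three inequalities imply $\|X\|_p\le C+C\kappa(\delta)\|X\|_p$. For small $\delta$ it follows that $|X_t|\le Cp_t$ for all $t\ge t_1$.

Finally, $C\kappa(a_t)\ge a_t\ge a_{t_1}e^{-\beta(s_t-s_{t_1})/4}$. Hence $p_t/\kappa(a_t)\to1$, which proves the theorem.
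\end{proof}

\end{document}
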